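# LIFTING ARBITRARY COVERS FOR THE FLOW SET WITH PARTIAL ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atamtürk and Zhang compute a lifted cover inequality for the flow set with partial order by solving one maximum flow problem for each element of the cover $C$. Their coefficient formula for general partial orders, and their rule for choosing the lifting order, require $C$ to be induced-minimal.

We show that, for every cover, the valid nonnegative coefficient vectors form a polymatroid and sequential lifting is its greedy algorithm. This gives a coefficient formula and an optimal lifting order for every cover. It also gives a necessary and sufficient facet condition for nonnegative coefficients, which corrects their sufficient condition. For arbitrary capacities, we show that $O(k\log|C|)$ maximum flow problems suffice, where $k$ is the width of $C$. For integer data on $n$ arcs, we give a randomized algorithm that needs no flows and runs in time $O((n+u(C))^{9/4+\epsilon})$, where $u(C)$ is the capacity of the cover.

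**Keywords:** Partially ordered sets; lifting; polymatroids; Dilworth truncation; fixed-charge flow.

## 1. Introduction

Let $G=(N,A)$ be the Hasse diagram of a partial order, with $n=|N|$ and $m=|A|$. For capacities $u\in\mathbb Q^N$ and a budget $b\in\mathbb Q$, Atamtürk and Zhang (2008) study the polytope

$$\mathcal F:=\operatorname{conv}\{(x,y)\in\{0,1\}^N\times\mathbb R^N:\ y(N)\le b,\ \ 0\le y_i\le u_ix_i\ (i\in N),\ \ x_i\ge x_j\ ((ij)\in A)\}.$$

A set $C\subseteq N$ is a *cover* if $\lambda:=u(C)-b>0$. Lifting $y(C)\le b$ produces inequalities

$$y(C)+\sum_{i\in N}\alpha_i(1-x_i)\le b. \tag{1}$$

In this paper we determine all nonnegative $\alpha$ for which (1) is valid or facet-defining, and we give two new algorithms for the lifting coefficients.

**Motivating example.** Suppose that a deposit is divided into columns of blocks, that each block can be reached only after the block above it, and that further precedences link neighboring columns. Every column is a chain, so the width of the order is at most the number of columns. For a cubic model this is $n^{2/3}$, whereas a cover may contain almost all $n$ blocks. Moreover, a cover need not be *induced-minimal*: it may remain a cover after one of its blocks is deleted together with all successors of that block.

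**Relevant literature.** For $A=\emptyset$, lifting gives the flow cover inequalities of Padberg et al. (1985). For the precedence-constrained knapsack problem, Park and Park (1997) and van de Leensel et al. (1999) lift minimal induced covers by counting connected components.

The closest work is that of Atamtürk and Zhang (2008), abbreviated AZ and numbered here as in their December 2007 report. Their Theorem 2 computes the coefficients of $x_i$, $i\in C$, with at most $|C|$ maximum flow problems. Their Theorem 1 states sufficient conditions for a facet. For induced-minimal covers, their Theorems 3 and 9 give a coefficient formula and an optimal lifting order. They also treat paths and arborescences separately.

For polynomially bounded integer data, their Theorem 2 and the flow algorithm of van den Brand et al. (2023) give time $|C|(m+n)^{1+o(1)}$. We know of no polynomial improvement of this bound. Fleischmann et al. (2026) and Chandrasekaran and Sagar (2026) reduce related cut and partition problems on graphs to polylogarithmically many flows. The partition problem that arises here is one on hypergraphs, and we do not use their methods.

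Our main tool is the classical Dilworth truncation; see Edmonds (1970), Lovász (1977) and Frank and Tardos (1988). The next example shows why counting components does not suffice for general covers.

*Example 1.* Let $N=\{1,\dots,6\}$, $A=\{(1,4),(1,5),(2,5),(2,6),(3,6),(3,4)\}$, $u_i=3$ for all $i$, and $b=14$. The cover $C=N$ is not induced-minimal. The order $(4,5,6,1,2,3)$ gives

$$y(N)+5(1-x_1)+5(1-x_2)+4(1-x_3)\le14.$$

Nodes 1 and 2 have a common successor, yet lifting $x_1$ first does not reduce the coefficient of $x_2$. The only interaction involves all three of the nodes 1, 2, 3.

**Outline.** Sections 2 and 3 contain the notation and the tools. Section 4 contains the main results, which hold for all covers and capacities. Theorem 1 identifies the polymatroid and gives the coefficients. Theorem 2 characterizes the facets (1) with $\alpha\ge0$. Theorem 3 replaces the $|C|$ flow problems of AZ by $O(k\log|C|)$, which is an improvement when the width $k$ is $o(|C|/\log|C|)$. Section 5 treats integer data by a randomized pseudo-polynomial algorithm. For unit capacities, an integer budget and dense $G$, it lowers the exponent of the running time from $3$ to $9/4$. Section 6 gives an optimal lifting order for any given cover, and Section 7 concludes.

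## 2. Definitions and assumptions

We write $a(S):=\sum_{i\in S}a_i$ and omit the braces of singletons. Node $j$ is a *successor* of $i\ne j$ if $G$ has a directed path from $i$ to $j$. Let ${\uparrow}S$ consist of $S$ and all successors of its nodes. A set $U$ is *closed* if ${\uparrow}U=U$. A binary vector satisfies the precedence constraints exactly when its *zero set* $\{i:x_i=0\}$ is closed. The *width* of a set is the largest number of pairwise incomparable nodes in it.

**Assumption 1.** As in AZ, $0<u_i\le b$ for all $i\in N$. Then $\mathcal F$ is full-dimensional (AZ, Proposition 2).

We fix a cover $C$, and put $w_i:=u_i$ for $i\in C$ and $w_i:=0$ otherwise.

**Definition 1.** Node $i$ is *heavy* if $w({\uparrow}i)>\lambda$, and *light* otherwise. The set of heavy nodes is $D$, and

$$f(S):=w({\uparrow}S)-\lambda\qquad(\emptyset\ne S\subseteq D).$$

**Definition 2.** Let $C\subseteq L\subseteq N$. A *lifting order* $\sigma$ of $L$ lists each node of $L$ after all its successors in $L$. Put $L_t:=\{\sigma_1,\dots,\sigma_t\}$ and $X_t:=L_t\cap D$. The *lifting coefficients* are

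$$\alpha_{\sigma_t}:=b-\max\Big\{y(C)+\sum_{s<t}\alpha_{\sigma_s}(1-x_{\sigma_s}):\ (x,y)\in\mathcal F,\ x_{\sigma_t}=0,\ x_i=1\ (i\in L\setminus L_t)\Big\}, \tag{2}$$

with $\alpha_i:=0$ outside $L$. We denote this vector by $\alpha^\sigma$.

The choice $L=C$ gives the inequalities of Section 4.1 of AZ. Adding the predecessors of $C$ to $L$ gives those of their Section 6.

## 3. Preliminaries

**3.1. Dilworth truncation.** Let $g$ be a nonnegative nondecreasing function on the nonempty subsets of a finite set $E$, with

$$g(S)+g(S')\ge g(S\cup S')+g(S\cap S')\quad\text{whenever }S\cap S'\neq\emptyset.$$

Define

$$P(g):=\{\alpha\in\mathbb R^E_+:\alpha(S)\le g(S)\text{ for all }S\neq\emptyset\},\qquad r_g(X):=\min_{\Pi}\sum_{B\in\Pi}g(B),$$

where $\Pi$ ranges over the partitions of $X$, and $r_g(\emptyset)=0$. A nonempty set $S$ is *tight* for $\alpha$ if $\alpha(S)=g(S)$. A *base of $X$* is a vector of $P(g)$ that vanishes outside $X$ and none of whose coordinates in $X$ can be increased within $P(g)$. The following facts are classical. We prove them in the form needed later.

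**Lemma 1.**

1. *Every $\alpha\in P(g)$ satisfies $\alpha(X)\le r_g(X)$, with equality if $\alpha$ is a base of $X$.*
2. *One minimizing partition of $X$ is refined by all the others. Its members, called the* blocks *of $X$, are the maximal tight subsets of $X$ for any base of $X$.*
3. *If $X\subseteq Y$, each block of $X$ lies in a block of $Y$. If $Y=X\cup i$, each block of $Y$ not containing $i$ is a block of $X$.*
4. *If $Y$ is a union of blocks of $X$, these are the blocks of $Y$.*
5. *$P(g)$ is a polymatroid with rank function $r_g$.*

*Proof.* The inequality in part 1 follows by summing over a partition. Let $\alpha$ be a base of $X$. Each $i\in X$ lies in a tight set $S$, and $S\cap X$ is tight as well, since

$$g(S\cap X)\ge\alpha(S\cap X)=\alpha(S)=g(S)\ge g(S\cap X).$$

By the inequality assumed for $g$, the union of two intersecting tight sets is tight. So the maximal tight subsets of $X$ partition $X$, and $\alpha(X)\ge r_g(X)$. Equality follows, and therefore every member of a minimizing partition is tight. This proves parts 1 and 2.

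For part 3, extend $\alpha$ to a base of $Y$ by raising the coordinates in $Y\setminus X$ one at a time. The blocks of $X$ remain tight. If $Y=X\cup i$, a block of $Y$ avoiding $i$ was already tight for $\alpha$. It thus lies in a block of $X$, and so equals that block.

For part 4, the given blocks form a minimizing partition of $Y$, since otherwise the partition of $X$ could be improved. Any minimizing partition of $Y$, together with the remaining blocks, is minimizing for $X$. It therefore refines the given blocks.

For part 5, extension of bases shows that $r_g$ is nondecreasing. Extending a base of $X\cap Y$ to a base $\alpha$ of $X\cup Y$ gives

$$r_g(X\cap Y)+r_g(X\cup Y)=\alpha(X)+\alpha(Y)\le r_g(X)+r_g(Y).$$

Finally, part 1 and $r_g\le g$ show that $r_g$ and $g$ define the same polytope. □

The function $f$ satisfies the hypotheses on $g$, because ${\uparrow}(S\cup S')={\uparrow}S\cup{\uparrow}S'$ and ${\uparrow}(S\cap S')\subseteq{\uparrow}S\cap{\uparrow}S'$. From now on $P:=P(f)$ and $r:=r_f$. We regard $P$ as a subset of $\mathbb R^N$, with zeros at the light nodes.

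**3.2. Closure problems.** In a node-weighted digraph, one maximum flow computation finds both the largest and the smallest closed set of maximum weight (Picard, 1976). A node can be forced into the set by giving it a large weight. Below, a *flow problem* is a maximum flow problem with $O(n)$ nodes and $O(m+n)$ arcs. The next lemma follows the method of Cunningham (1985) for graphs.

**Lemma 2.** *Let $Y\subseteq D$ be partitioned into $q\ge1$ nonempty sets $Y_1,\dots,Y_q$, each contained in a block of $Y$. The blocks of $Y$ can be found with $q-1$ flow problems and $O(q(m+n))$ further operations.*

*Proof.* Put $g(J):=f(\bigcup_{j\in J}Y_j)$ for nonempty $J\subseteq\{1,\dots,q\}$. The blocks of $Y$ are unions of the $Y_j$, so by Lemma 1(2) they correspond to the blocks of $\{1,\dots,q\}$ for $g$. A base for $g$ is obtained from $\beta_1:=g(1)$ and

$$\beta_t:=\min\{g(J)-\beta(J\setminus t):\ t\in J\subseteq\{1,\dots,t\}\},\qquad t=2,\dots,q.$$

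The largest minimizer is the block of $\{1,\dots,t\}$ containing $t$. By Lemma 1(3), the other blocks are unchanged.

To find this minimizer, add to $G$ a new node for each $j\le t$, with arcs to the members of $Y_j$. Give the new node $j<t$ weight $\beta_j$, give $i\in N$ weight $-w_i$, and force the new node $t$. The new nodes in the largest maximum weight closed set form the largest minimizer. □

## 4. Facet-defining inequalities

**4.1. Lifting covers.** If $x$ has zero set $U$, the maximum of $y(C)$ is $\min\{b,u(C)-w(U)\}=b-(w(U)-\lambda)^+$. Hence (1) is valid if and only if

$$\alpha(U)\le(w(U)-\lambda)^+\qquad\text{for all closed }U. \tag{3}$$

The right-hand side is supermodular, so the theory of the greedy algorithm does not apply directly. The key observation is that, for $\alpha\ge0$, the positive part can be dropped once the light nodes are set aside.

**Lemma 3.** *For $\alpha\ge0$, inequality (1) is valid for $\mathcal F$ if and only if $\alpha\in P$.*

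*Proof.* Assume (3). For light $i$ we have $0\le\alpha_i\le\alpha({\uparrow}i)\le0$. For nonempty $S\subseteq D$ we have $\alpha(S)\le\alpha({\uparrow}S)\le f(S)$.

Conversely, let $\alpha\in P$ and let $U$ be closed. If $U\cap D=\emptyset$, then $\alpha(U)=0$. Otherwise $\alpha(U)=\alpha(U\cap D)\le f(U\cap D)\le w(U)-\lambda$. □

**Theorem 1.** *For every cover $C$, the nonnegative vectors $\alpha$ for which (1) is valid form the polymatroid $P$. For every lifting order $\sigma$ of a set $L\supseteq C$,*

$$\alpha^\sigma_{\sigma_t}=r(X_t)-r(X_{t-1}). \tag{4}$$

*More explicitly, let $\sigma_t$ be heavy, let $B$ be the block of $X_t$ containing it, and let $B_1,\dots,B_\gamma$ be the blocks of $X_{t-1}$ contained in $B$. Then*

$$\alpha^\sigma_{\sigma_t}=w({\uparrow}B)-\sum_{j=1}^{\gamma}w({\uparrow}B_j)+\lambda(\gamma-1). \tag{5}$$

*Proof.* The first statement follows from Lemmas 1(5) and 3. We show by induction that the vector obtained after $t$ lifting steps, padded with zeros, is a base of $X_t$.

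Let $\alpha'$ be the vector after $t-1$ steps, and put $i:=\sigma_t$. By (2), the next coefficient is the largest $\delta$ for which $\alpha'+\delta e_i$ satisfies (3) on the closed sets $U$ with

$$i\in U,\qquad U\cap L\subseteq L_t. \tag{6}$$

Since $\alpha'$ is valid, this $\delta$ is nonnegative.

For $\delta\ge0$, the constraints for the sets (6) imply all of (3). Indeed, closed sets avoiding $i$ are unaffected by $\delta$. If a closed set $U$ contains $i$, then $U':={\uparrow}(U\cap L_t)$ is a subset of $U$ satisfying (6). It has the same coefficient sum as $U$, and $w(U')\le w(U)$.

By Lemma 3, the coefficient is therefore the largest $\delta$ with $\alpha'+\delta e_i\in P$, and the new vector is a base of $X_t$. Now (4) follows from Lemma 1(1), and (5) from Lemma 1(3). □

*Remark 1.* Suppose that $L=C$ and every node of $C$ is heavy. Then ${\uparrow}B\cap C=B$ for each block $B$ of $X_t$, by Lemma 4 below. So (5) becomes $u_{\sigma_t}+\lambda(\gamma-1)$, the expression in Theorem 3 of AZ. In Example 1, the blocks $\{1\}$ and $\{2\}$ merge only when node 3 is lifted, and (5) gives $18-9-9+4=4$.

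**Lemma 4.** *If $B$ is a block of $X\subseteq D$, then ${\uparrow}B\cap X=B$.*

*Proof.* Let $\alpha$ be a base of $X$ and let $j\in{\uparrow}B\cap X$. Then $f(B\cup j)=f(B)=\alpha(B)\le\alpha(B\cup j)$. So $B\cup j$ is tight, and $j\in B$ by maximality. □

**4.2. Facet conditions.** For $\alpha\in P$, let

$$\mathcal T:=\{U\text{ closed}:\ U\cap D\neq\emptyset,\ \alpha(U)=w(U)-\lambda\}.$$

**Theorem 2.** *Let $C$ be a cover and let (1) be valid with $\alpha\ge0$. Then (1) defines a facet of $\mathcal F$ if and only if*

1. *$\alpha=\alpha^\sigma$ for some lifting order $\sigma$ of $N$; and*
2. *for every $j\in N\setminus C$, some member of $\mathcal T$ does not contain $j$.*

*Proof.* Let $\Phi$ be the face defined by (1). Call a closed set *active* if it satisfies (3) with equality. The active sets are the zero sets of the points of $\Phi$ with binary $x$.

If $U$ is active and $w(U)\le\lambda$, the corresponding points have $y(C)=b$, and hence $y(N\setminus C)=0$. If $U$ is active and $w(U)>\lambda$, then $\alpha(U)>0$, so $U\in\mathcal T$. In this case $y(C)<b$, and any $y_j$ with $j\notin C\cup U$ can be made positive. Conversely, every member of $\mathcal T$ is active and has $w(U)>\lambda$.

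*Claim.* $\Phi$ is a facet if and only if condition 2 holds and the incidence vectors of the active sets span $\mathbb R^N$.

If condition 2 fails for $j$, then $y_j=0$ on $\Phi$. If the active sets do not span, then $\pi\cdot(\mathbf 1-x)=0$ on $\Phi$ for some $\pi\neq0$. Neither equation is a multiple of (1), so $\Phi$ is not a facet.

Conversely, assume both properties, and let $\mu\cdot y+\pi\cdot(\mathbf 1-x)=\nu$ hold on $\Phi$. The point $x=\mathbf 1$, $y=(b/u(C))w$ lies in $\Phi$ and has $0<y_i<u_i$ for $i\in C$. Shifting flow within $C$ shows that $\mu$ is constant on $C$. After subtracting a multiple of (1), we may assume that $\mu=0$ on $C$, and then $\nu=0$. Every active set $U$ is the zero set of a point of $\Phi$ with $y(N\setminus C)=0$, so $\pi(U)=0$. Thus $\pi=0$. Condition 2 now gives $\mu_j=0$ for $j\notin C$, which proves the claim.

It remains to show that the active sets span if and only if condition 1 holds. If $\alpha=\alpha^\sigma$, the optimum of (2) gives, for each $t$, an active subset of $\{\sigma_1,\dots,\sigma_t\}$ containing $\sigma_t$. These sets form a triangular system.

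Now suppose that the active sets span. Then each heavy node $i$ lies in a member of $\mathcal T$. On the closed sets containing $i$, the function $w(U)-\alpha(U)-\lambda$ is nonnegative and modular. Hence the members of $\mathcal T$ containing $i$ are closed under intersection. Let $T(i)$ be the smallest of them.

For distinct heavy nodes $i$ and $j$ we have $T(i)\ne T(j)$, since otherwise every active set would contain both nodes or neither. Consequently $T(j)\subsetneq T(i)$ for each heavy $j\in T(i)\setminus i$.

The light nodes form a closed set. List them first, in a lifting order, and then list the heavy nodes by nondecreasing $|T(i)|$. Each heavy node $i$ is the last node of the closed set $T(i)$ in this list, so the list is a lifting order $\sigma$. Both $\alpha^\sigma$ and $\alpha$ vanish at light nodes. If they agree before the heavy node $i$, then $\alpha_i^\sigma\ge\alpha_i$ because $\alpha$ is valid, and $\alpha_i^\sigma\le\alpha_i$ because $T(i)$ is active. Hence $\alpha^\sigma=\alpha$. □

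*Remark 2.* Every member of $\mathcal T$ contains a heavy node $p$ that has no heavy successor. Under condition 1, condition 2 therefore says that the intersection of the sets $T(p)$ lies in $C$, where an empty intersection is read as $N$. Each $T(p)$ is the smallest closed set containing $p$ that minimizes $w(U)-\alpha(U)$. So the number of flow problems needed for the test is at most the width of $N$.

Theorem 1 of AZ asks that some coefficient be positive or $C=N$, and that the common successors of the nodes with positive coefficients lie in $C$. Its third condition concerns the predecessors of $C$ outside $C$. These conditions are not sufficient as stated.

*Example 2.* Let $N=\{1,\dots,5\}$, $A=\{(1,3),(1,4),(2,3),(2,4),(1,5)\}$, $u=\mathbf 1$ and $b=3$. For $C=\{1,2,3,4\}$, the order $(3,4,1,2)$ gives

$$y(C)+2(1-x_1)+(1-x_2)\le3.$$

The common successors of nodes 1 and 2 lie in $C$, and $C$ has no outside predecessors. However, both members of $\mathcal T=\{\{1,3,4,5\},N\}$ contain node 5. Indeed, the inequality remains valid when $y_5$ is added to its left-hand side, so it is not a facet. The order $(3,4,2,1)$ does give a facet.

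*Remark 3.* The restriction $\alpha\ge0$ cannot be dropped. Let $A=\{(1,3),(2,3)\}$, $u=(2,2,1)$, $b=3$ and $C=N$. Then $\alpha=(2,2,-1)$ satisfies (3), and the active sets $\{1,3\}$, $\{2,3\}$ and $N$ span $\mathbb R^3$. By the argument for the claim above, this gives a facet, and (2) does not produce it.

**4.3. Computing the coefficients.** The blocks can merge only a few times when the width is small. We locate the merges by bisection on the position in the lifting order, as Tarjan (1983) does for strong components. We store closed sets by chains, as in Jagadish (1990).

**Theorem 3.** *Let $C$ be any cover, and let $\sigma$ be a lifting order of a set $L\supseteq C$ of width $k$. All coefficients $\alpha^\sigma$ can be computed with at most*

$$k\,\big(2\lceil\log_2|L|\rceil+1\big)$$

*flow problems and $O(k(m+n)\log n)$ further operations.*

*Proof.* *Step 1: chains.* By Dilworth's theorem, $k$ directed paths of $G$ cover $L$. Such paths can be found with one flow problem and $O(k(m+n))$ further operations (Ntafos and Hakimi, 1979). They yield a partition of $L$ into $k$ chains.

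A closed set meets each chain in a final segment. We represent the set by the $k$ starting positions, so that unions become componentwise minima. One pass through $G$ in reverse topological order computes the vectors of all sets ${\uparrow}i$ in $O(k(m+n))$ operations. Using suffix sums on the chains, the $w$-weight of a closed set is obtained from its vector in $O(k)$ operations. This identifies $D$.

Light nodes have coefficient zero. We delete them from $\sigma$ and renumber, so that $X_t$ consists of the first $t$ of the $h:=|L\cap D|$ remaining nodes. We may assume $h\ge1$.

*Step 2: leaves.* Let $\Lambda$ be the set of nodes of $X_h$ with no successor in $X_h$. These are pairwise incomparable, so $\ell:=|\Lambda|\le k$. For each $i\in X_h$, fix $\varphi(i)\in\Lambda\cap{\uparrow}i$. This takes another pass through $G$. If $i\in X_t$, then $\varphi(i)\in X_t$, and by Lemma 4 the two nodes lie in the same block of $X_t$.

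Let $\Gamma_t$ be the partition of $\Lambda$ induced by the blocks of $X_t$, with the nodes of $\Lambda\setminus X_t$ as singletons. Together with $\varphi$, it determines the blocks of $X_t$. By Lemma 1(3), $\Gamma_t$ refines $\Gamma_{t+1}$. The partition $\Gamma_0$ consists of singletons. Lemma 2, applied to the sets $\varphi^{-1}(p)$ for $p\in\Lambda$, finds $\Gamma_h$ with $\ell-1$ flow problems.

*Step 3: bisection.* Suppose that $\Gamma_a$ and $\Gamma_c$ are known, where $a<c$, and put $e:=|\Gamma_a|-|\Gamma_c|$. If $e=0$ or $c=a+1$, all partitions in between are known. Otherwise let $t:=\lfloor(a+c)/2\rfloor$.

Call a class of $\Gamma_a$ *changing* if it is not a class of $\Gamma_c$. A class of $\Gamma_c$ formed from $s\ge2$ classes contributes $s-1\ge s/2$ to $e$. Hence at most $2e$ classes are changing. All other classes of $\Gamma_a$ are classes of $\Gamma_t$.

For each changing class $Q$, put $Y_Q:=\{i\in X_t:\varphi(i)\in Q\}$, and let $Y$ be the union of these sets. Since $\Gamma_t$ refines $\Gamma_c$, the set $Y$ is a union of blocks of $X_t$. By Lemma 1(4), these are the blocks of $Y$. Since $\Gamma_a$ refines $\Gamma_t$, each nonempty $Y_Q$ lies in one of them. So Lemma 2 finds $\Gamma_t$ with at most $2e$ flow problems and $O(e(m+n))$ further operations. We then recurse on $[a,t]$ and $[t,c]$.

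Starting from $[0,h]$, at most $\lceil\log_2h\rceil$ levels of the recursion do any work. On each level, the values of $e$ sum to at most $\ell-1$. The total number of flow problems is thus at most

$$1+(\ell-1)+2(\ell-1)\lceil\log_2h\rceil\le k\big(2\lceil\log_2|L|\rceil+1\big).$$

*Step 4: coefficients.* All merges and their times are now known. Run through $t=1,\dots,h$, maintaining the vector of ${\uparrow}B$ for each block $B$, and the sum $r(X_t)=\sum_Bf(B)$. There are $h$ insertions and at most $\ell-1$ merges of two blocks, each costing $O(k)$ operations. Formula (4) gives the coefficients. □

For polynomially bounded integer data, the running time is $k(m+n)^{1+o(1)}$, in place of $|L|(m+n)^{1+o(1)}$. For the cubic model of Section 1, $O(n^{2/3}\log n)$ flow problems suffice.

## 5. Special case: small integer capacities

For wide orders we replace flows by linear algebra. In this section $u$ and $b$ are integral, $M:=n+u(C)$, and $\omega$ is the exponent of matrix multiplication in characteristic zero. It is known that $\omega\le9/4$ (OpenAI, 2026; see Pass, 2026, for algorithms over $\mathbb Q$).

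Linear representations of Dilworth truncations go back to Lovász (1977). The link between partition formulas and generic Reed–Solomon codes appears in Brakensiek et al. (2023). We use the following result.

**GM-MDS theorem** (Lovett, 2021; Yildiz and Hassibi, 2019). *Let $Z_1,\dots,Z_b$ be subsets of a set $\Omega$ with $|\Omega|\ge b$, and suppose that $|\bigcap_{t\in I}Z_t|\le b-|I|$ for all nonempty $I\subseteq\{1,\dots,b\}$. Over any field with at least $|\Omega|+b-1$ elements, there are distinct elements $a_z$, $z\in\Omega$, and linearly independent polynomials $p_1,\dots,p_b$ of degree less than $b$, such that $p_t(a_z)=0$ for all $z\in Z_t$.*

Let $\Omega$ contain $u_j$ tokens for each $j\in C$. For heavy $i$, let $Z(i)$ be the set of tokens of the nodes outside ${\uparrow}i$. Since $|\Omega|=b+\lambda$,

$$\Big|\bigcap_{i\in S}Z(i)\Big|=b-f(S)\qquad(\emptyset\ne S\subseteq D). \tag{7}$$

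Fix a prime $p$ with $M^4\le p\le2M^4$, and take an indeterminate $a_z$ for each token. A *row of type $i$* is the coefficient vector of the polynomial

$$q(\xi)\prod_{z\in Z(i)}(\xi-a_z),$$

where $q$ has degree less than $f(i)$ and its coefficients are new indeterminates. By (7), a row has $b$ entries. Each entry is a polynomial over $\mathbb F_p$ of total degree at most $b$.

**Lemma 5.** *A family containing $\beta_i$ rows of type $i$ for each $i\in D$ is linearly independent over the field of rational functions if and only if $\beta\in P$.*

*Proof.* By (7), the polynomials with types in $S$ have a common divisor of degree $b-f(S)$. They therefore span at most $f(S)$ dimensions, which proves necessity.

Let $\beta\in P$ be nonzero. Then $\beta(D)\le f(D)\le b$. Form a list of $b$ sets from $\beta_i$ copies of each $Z(i)$ and $b-\beta(D)$ empty sets. A sublist containing an empty set satisfies the hypothesis of the GM-MDS theorem trivially. Any other sublist $I$, with set of types $S$, has $|I|\le\beta(S)\le f(S)$, and satisfies the hypothesis by (7).

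Each polynomial that the theorem provides for a copy of $Z(i)$ is divisible by $\prod_{z\in Z(i)}(\xi-a_z)$, with a quotient of degree less than $f(i)$. So the rows have a linearly independent specialization, and they are independent. □

**Theorem 4.** *Let $u$ and $b$ be integral, and fix $\epsilon>0$. For any cover and any lifting order, a randomized algorithm computes all lifting coefficients in time $O(M^{\omega+\epsilon})$, with error probability $O(1/M)$.*

*Proof.* We first describe the algorithm over the field of rational functions. Start with $\tau_i:=1$ for all $i\in L\cap D$. In each round, form a matrix with $\tau_i$ rows of type $i$, with the types in lifting order. Compute its lexicographically first row basis, and let $\beta_i$ count the basis rows of type $i$. If $\beta_i<\tau_i$ for all $i$, return $\beta$. Otherwise double every $\tau_i$ with $\beta_i=\tau_i$, and repeat.

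By Lemma 5, $\beta_i$ is the largest integer not exceeding $\tau_i$ that keeps the vector in $P$, given the earlier coordinates. By (4), $\alpha^\sigma$ is integral. Induction along $\sigma$ therefore shows that the returned vector is $\alpha^\sigma$.

Adding rows of earlier types cannot increase the rank contributed by the rows of type $i$. So once $\beta_i<\tau_i$, this remains true in later rounds. A value doubled in round $s$ thus satisfies $2^{s-1}=\tau_i=\beta_i\le b$, and there are at most $\lfloor\log_2b\rfloor+2$ rounds. Each round adds at most $\sum_i\beta_i\le b$ rows. Hence every matrix has $O(M\log M)$ rows.

To implement a round, substitute independent uniform elements of $\mathbb F_p$ for the indeterminates. Substitution cannot increase the rank of any initial set of rows. The first row basis is therefore unchanged as long as one fixed nonzero maximal minor of that basis stays nonzero. This minor has degree at most $b^2$, so by the Schwartz–Zippel lemma it vanishes with probability at most $b^2/p$. Summing over the rounds gives at most $1/M$. We stop after $\lfloor\log_2b\rfloor+2$ rounds in any case. A random search finds $p$ in polylogarithmic time, with failure probability at most $1/M$.

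The sets ${\uparrow}i$ are obtained by transitive closure in time $O(n^{\omega+\epsilon})$. Fast polynomial multiplication builds all rows in time $M^2\log^{O(1)}M$. The first row basis is computed in matrix multiplication time (Jeannerod et al., 2013). A fixed bilinear algorithm over $\mathbb Q$ remains valid modulo every sufficiently large prime, so the exponent $\omega$ applies. Logarithmic factors are absorbed in $\epsilon$. □

With unit capacities and an integer budget, the time is $O(n^{9/4+\epsilon})$ for every partial order. Any further improvement would carry over to triangle detection.

**Proposition 1.** *Deciding whether a graph $H$ on $s$ vertices has a triangle reduces, in time $O(s^2)$, to one lifting computation with $L=N$, $n=5s$, unit capacities and an integer budget.*

*Proof.* Create nodes $v^0,v^1,v^2,v^3$ for each vertex $v$, and a path $z_s\to\dots\to z_1$. Add the following arcs:

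- $v^0\to v^1$ for each vertex $v$, and $v^1\to z_{\deg v}$ if $\deg v>0$;
- $v^1\to t^3$ for each vertex $t$ not adjacent to $v$, including $t=v$;
- $v^0\to t^2$ and $v^2\to t^3$ for each vertex $t$ adjacent to $v$.

No arc is implied by others. Let $C$ consist of the nodes $v^3$ and $z_j$, and let $b=s$, so that $\lambda=s$.

We have $w({\uparrow}v^1)=s$, and only the nodes $v^0$ can be heavy. Node $v^0$ is heavy exactly when some neighbor of $v$ can be reached from $v$ in two steps, that is, when $v$ lies in a triangle. By (4), the coefficients sum to $r(D)$, which is positive exactly when $D\ne\emptyset$. □

## 6. Separation

Let $(\bar x,\bar y)$ satisfy the linear programming relaxation of $\mathcal F$. The next theorem removes induced-minimality from Theorem 9 of AZ, and it compares against simultaneous liftings as well.

**Theorem 5.** *Let $C$ be any cover and let $L\supseteq C$. Sort $L$ by nondecreasing $\bar x_i$, breaking ties by a fixed lifting order. The result $\sigma$ is a lifting order. Among all valid inequalities (1) with $\alpha\ge0$ supported on $L$, the one with $\alpha=\alpha^\sigma$ has the largest left-hand side at $(\bar x,\bar y)$.*

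*Proof.* If $j$ is a successor of $i$, then $\bar x_j\le\bar x_i$. So $\sigma$ is a lifting order. Put $c_t:=1-\bar x_{\sigma_t}$ and $c_{|L|+1}:=0$. For $\alpha\in P$ supported on $L$, Lemma 1(1) gives

$$\sum_{i\in L}\alpha_i(1-\bar x_i)=\sum_{t=1}^{|L|}(c_t-c_{t+1})\,\alpha(X_t)\le\sum_{t=1}^{|L|}(c_t-c_{t+1})\,r(X_t).$$

By (4), equality holds for $\alpha^\sigma$. □

Thus, for a given cover, one sort and one lifting computation with $L=N$ separate exactly over all inequalities (1) with nonnegative coefficients.

## 7. Conclusion

For every cover, the nonnegative liftings form a polymatroid. This determines the lifting coefficients, the facets among these inequalities, and the best lifting order for a given point. It also yields faster lifting algorithms for orders of small width and for small integer capacities.

When the width is proportional to $|C|$ and the capacities are large, we do not improve on the running time of AZ. Whether matrix multiplication time suffices for arbitrary capacities remains open. We have not addressed the choice of the cover, and we report no computational experiments.
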